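# Causal Discovery from Discrete Data without an Exact Compact Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden compact representation (HCR) model distinguishes cause from effect by merging categories of the cause that act identically on the effect. When the categories are fine subdivisions of something continuous, typically no two act identically. We ask whether the cause is then still the more compressible variable. The answer depends on how compactness is measured. Measured by Shannon entropy, the cause is strictly more compressible at high accuracy in every post-nonlinear model with Gaussian noise and a non-Gaussian signal of finite variance. This holds in any dimension and under any relabeling, and we compute the advantage exactly. Measured by cardinality, or by any other Rényi entropy, the statement is false, and the BIC score of HCR can choose the wrong direction with probability tending to one. Adding one entropy term to that score gives a consistent method whose sample size is nearly linear in the number of categories.

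## 1 Introduction

Telling cause from effect in observational data requires an asymmetry between the two conditional distributions. For numerical variables, the additive noise model [Hoyer *et al.*, 2009] and the post-nonlinear model [Zhang and Hyvärinen, 2009] provide one through the arithmetic of the observed values. For unordered categories, existing approaches assume noise of low entropy [Kocaoglu *et al.*, 2017], a uniform channel [Figueiredo and Oliveira, 2023], or an ordinal regression with a prescribed link after a permutation of the labels [Ni, 2022]. The HCR model of Cai *et al.* [2018], extended to graphs by Qiao *et al.* [2021], assumes that $P(Y|X)=P(Y|f(X))$ for a map $f$ with few values.

The identifiability theorem for HCR needs this equality to be exact. In the food poisoning example of Cai *et al.*, a food is either poisonous or not. Suppose instead that every dish carries its own dose of toxin, the patient responds to the dose with some noise, and we record only the name of the dish and a diagnostic code. Then neither direction has an exact compact representation, although both have approximate ones. Does the more compact one belong to the cause?

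The ingredients of this question are known. Trading the entropy of $f(X)$ against information about $Y$ is the deterministic information bottleneck [Strouse and Schwab, 2017]. Crutchfield *et al.* [2009] and Marzen and Crutchfield [2016] observed that predicting and retrodicting a time series can require different amounts of memory. Brogueira and Figueiredo [2026] use rate-distortion theory to assign a description length to a numerical cause. To our knowledge, no earlier result shows that the bottleneck cost orients a nonparametric class of causal models. We do not claim the identifiability of Gaussian-noise models as new. What is new is that compactness alone finds their direction, without fitting an order, a link function, a dimension or a noise law.

We contribute 1) an exact formula for the compression advantage of the cause under Gaussian noise, and its leading term under small symmetric noise, 2) a proof that Shannon entropy is the only Rényi entropy for which the Gaussian-noise result holds, and 3) a consistent modification of the HCR score, together with a model on which the original score fails.

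## 2 Approximate Compact Representation Model

All variables take values in standard Borel spaces. We write $H$ for entropy, $h$ for differential entropy, and $\varphi$ for the standard normal density. The Hellinger distance is $\mathrm{Hel}(P,Q)=\|\sqrt p-\sqrt q\|_2$, so that $\mathrm{TV}^2\le \mathrm{Hel}^2\le \mathrm{KL}$. The constant $C$ may change from line to line.

A *representation* of $X$ is a countably valued variable $V=f(X)$. Its *loss* is $I(X;Y|V)$, which vanishes exactly when $P(Y|X)=P(Y|V)$. For an accuracy parameter $\beta\ge1$, define

$$
K_\beta(X\to Y)=\inf_f\big\{H(f(X))+\beta\, I(X;Y|f(X))\big\}. \tag{1}
$$

The *compression advantage* of $X$, when the limit exists, is

$$
\Gamma=\lim_{\beta\to\infty}\big[K_\beta(Y\to X)-K_\beta(X\to Y)\big].
$$

For any laws $Q_j$ and any weights $w_j$ of total mass at most one, we have $I(X;Y|V)\le \mathbb E\,\mathrm{KL}(P_{Y|X}\|Q_V)$ and $H(V)\le-\mathbb E\log w_V$. Equality holds for $Q_j=P_{Y|V=j}$ and $w_j=P(V=j)$. Therefore

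$$
K_\beta(X\to Y)=\inf_{(w_j,Q_j)}\mathbb E\min_j\big\{-\log w_j+\beta\,\mathrm{KL}(P_{Y|X}\|Q_j)\big\}. \tag{2}
$$

By (2), $X$ may be replaced by any statistic sufficient for $Y$. By (1), $Y$ may be replaced by any statistic sufficient for $X$. In particular, the labels play no role.

Given $m$ independent observations of a categorical pair, the BIC of Cai *et al.* for a map $f$ with $k$ values is

$$
\mathcal L^*(f)=-m\hat H(X)-m\hat H(Y|f(X))-\tfrac12\big[(|X|-1)+k(|Y|-1)\big]\log m,
$$

where hats denote empirical quantities. We add one term:

$$
\mathcal L^*_\beta(X\to Y)=\max_f\Big\{\mathcal L^*(f)-\frac m\beta\,\hat H(f(X))\Big\}. \tag{3}
$$

The resulting method has two steps.

1. Compute $\mathcal L^*_\beta(X\to Y)$ and $\mathcal L^*_\beta(Y\to X)$.
2. Return the direction with the larger score.

The original HCR rule is the case $\beta=\infty$. All our results concern the exact maximum in (3).

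## 3 Identifiability

We consider the post-nonlinear model

$$
T=g_1(X)\in\mathbb R^d,\qquad Z=T+N,\qquad Y=g_2(Z), \tag{4}
$$

where $N$ is independent of $X$, both maps are measurable, and $g_2$ is injective. By sufficiency, the two costs for $(X,Y)$ equal those for $(T,Z)$.

We first need the value of (1) at high accuracy. Let $S\in\mathbb R^d$ have a density, a finite second moment and finite differential entropy. Let the conditional laws $P_s$ of a second variable $W$ have positive densities $\xi_s^2$ with respect to a common measure. We call $S\to W$ *regular* if the following hold.

> R1. The map $s\mapsto\xi_s$ is continuously differentiable in $L^2$. Write $F(s)=4\int\nabla\xi_s\nabla\xi_s^\top$ for the Fisher information.
>
> R2. $\mathrm{KL}(P_s\|P_{s'})=\frac12(s-s')^\top F(s)(s-s')+o(|s-s'|^2)$, uniformly on compact sets.
>
> R3. For some $C$, all $\rho\ge1$ and all $|s|,|s'|\le\rho$, we have $\mathrm{KL}(P_s\|P_{s'})\le C\rho^2|s-s'|^2$ and $\mathrm{Hel}(P_s,P_{s'})\ge e^{-C\rho^2}|s-s'|$.

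**Lemma 1.** *There is a constant $\theta_d$ such that, with $\kappa_\beta=\frac d2\log\frac\beta2+\theta_d$, every regular pair satisfies*

$$
K_\beta(S\to W)=\kappa_\beta+h(S)+\tfrac12\mathbb E\log\det F(S)+o(1)\qquad(\beta\to\infty).
$$

The same functional appears in coding with locally quadratic distortion [Linder and Zamir, 1999] and in approximations to mutual information [Brunel and Nadal, 1998; Wei and Stocker, 2016]. The supplementary material derives the form we need from Zador's theorem.

**Theorem 1.** *In model (4), assume that*

> *A1. the noise $N$ is Gaussian with nonsingular covariance, and $T$ is nonconstant with $\mathbb E|T|^2<\infty$.*

*Let $G_Y$ be the Gaussian law with the same mean and covariance as $P_{T|Y}$. Then $\Gamma$ exists and*

$$
\Gamma=\mathbb E\,\mathrm{KL}(P_{T|Y}\|G_Y)\in[0,\infty]. \tag{5}
$$

*Moreover, $\Gamma>0$ unless $T$ is Gaussian.*

*Proof.* A linear map makes $N$ standard. The projection of $Z$ onto the affine hull of the support of $T$ is sufficient for $T$. We may therefore assume that this hull is $\mathbb R^d$.

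We check that $Z\to T$ is regular. The variable $Z$ has a bounded density $p_Z$ and a finite second moment, so $h(Z)$ is finite. The posterior $P_z$ has density $\varphi(z-t)/p_Z(z)$ with respect to $P_T$. This is a natural exponential family in $z$ whose log-partition function is finite everywhere. Hence R1 and R2 hold with $F(z)=\Sigma(z):=\mathrm{Cov}(T|Z=z)$, and

$$
\mathrm{KL}(P_z\|P_{z'})=\int_0^1(1-r)\,(z'-z)^\top\Sigma\big(z+r(z'-z)\big)(z'-z)\,dr. \tag{6}
$$

Two applications of Jensen's inequality give

$$
\exp \mathbb E\big[\tfrac12|z-T|^2\,\big|\,Z=z\big]\le\frac{\varphi(0)}{p_Z(z)}\le\exp\mathbb E\tfrac12|z-T|^2 .
$$

Thus $\operatorname{tr}\Sigma(z)\le C(1+|z|^2)$, and (6) gives the first half of R3.

For the second half, choose $R$ so that the restriction of $P_T$ to $\{|t|\le R\}$ lies on no hyperplane. On this ball the density of $P_z$ is at least $e^{-(\rho+R)^2/2}$ whenever $|z|\le\rho$. Using

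$$
|\sqrt a-\sqrt b|\ge\tfrac12\min(\sqrt a,\sqrt b)\,|\log(a/b)|, \tag{7}
$$

we obtain

$$
\mathrm{Hel}^2(P_z,P_{z'})\ge\tfrac14e^{-(\rho+R)^2/2}\min_c\int_{|t|\le R}\big((z-z')\cdot t-c\big)^2\,dP_T(t).
$$

The minimum is a positive definite quadratic form in $z-z'$, so R3 holds.

Suppose that $T$ has a density and $h(T)>-\infty$. Then $T\to Z$ is regular with $F=I$, because $\mathrm{KL}=|t-t'|^2/2$ and $\mathrm{Hel}^2=2(1-e^{-|t-t'|^2/8})$. Lemma 1 gives

$$
\Gamma=h(Z)-h(T)+\tfrac12\mathbb E\log\det\Sigma(Z). \tag{8}
$$

We now use the identity $h(T)+h(N)=h(Z)+h(T|Z)$, as in entropy scores for additive noise [Kpotufe *et al.*, 2014]. It turns (8) into

$$
\Gamma=\tfrac12\mathbb E\log\det\big(2\pi e\,\Sigma(Z)\big)-h(T|Z),
$$

which is (5).

In the remaining case $\mathrm{KL}(P_T\|\varphi)=\infty$, and we show that both sides of (5) are infinite. Let $V$ be the cell containing $T$ in a cubic lattice of side $\beta^{-1/2}$, and let $T_\beta$ be uniform on that cell. Then $\beta I(T;Z|V)\le d/8$ and $H(V)=\frac d2\log\beta+h(T_\beta)$. Since $T_\beta\to T$ in $L^2$, lower semicontinuity of KL gives $h(T_\beta)\to-\infty$. Lemma 1 still applies to $Z\to T$, so $\Gamma=\infty$. If the right side of (5) were finite, almost every posterior would have a density and $h(T|Z)$ would be finite. Then $T$ would have a density with $h(T)\ge h(T|Z)>-\infty$, a contradiction.

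Finally, if $\Gamma=0$, some posterior $P_z$ is Gaussian. Dividing its density by $\varphi(z-t)$ shows that the log-density of $T$ is quadratic. Hence $T$ is Gaussian. $\square$

The exception is unavoidable. If $X=T$ is nonsingular Gaussian, passing to canonical correlation coordinates makes $(X,Y)$ exchangeable, so no rule that ignores labels can orient the pair.

The criterion also succeeds for other noise laws when the noise is small and symmetric. Let $\mathcal J_U=\int (p_U')^2/p_U$. The remaining proofs are in the supplementary material.

**Theorem 2.** *In model (4), let $d=1$ and $N=\sigma E$. Assume that*

> *A2. $T$ has finite variance and density $e^{\ell}$, with $\ell'$ and $\ell''$ bounded and continuous. The variable $E$ has unit variance and an even density $e^{-v}$, with $v''$ bounded and continuous and $\liminf_{x\to\infty}v'(x)>0$.*

*Then $\Gamma$ exists for every $\sigma>0$, and as $\sigma\to0$,*

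$$
\Gamma=\tfrac12\,\mathcal J_T\big(1-1/\mathcal J_E\big)\sigma^2+o(\sigma^2).
$$

*The coefficient is positive whenever $E$ is not Gaussian.*

HCR measures compactness by cardinality, whose logarithm is the Rényi entropy $H_\alpha$ of order $\alpha=0$. Let $K^\alpha_\beta$ denote (1) with $H_\alpha$ in place of $H=H_1$. The change to Shannon entropy turns out to be forced.

**Theorem 3.** *For every $\alpha\in[0,\infty]$ with $\alpha\ne1$, there is a bounded real variable $X$ with a density such that, for $Y=X+N$ with $N$ standard Gaussian,*

$$
\limsup_{\beta\to\infty}\big[K^\alpha_\beta(Y\to X)-K^\alpha_\beta(X\to Y)\big]<0 .
$$

We now return to finite tables. A *categorization* of $X$ is a sequence of finite-valued functions $X_n$ of $X$, each with at least two values, whose $\sigma$-fields increase to that of $X$. The learner sees only $m=m_n\to\infty$ independent copies of $(X_n,Y_n)$, with arbitrary labels.

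**Theorem 4.** *Let $I(X;Y)<\infty$ and $1\le\beta<\infty$. For any categorizations with $(|X_n|+|Y_n|)\log^3m=o(m)$,*

$$
\frac\beta m\big[\mathcal L^*_\beta(X_n\to Y_n)-\mathcal L^*_\beta(Y_n\to X_n)\big]\longrightarrow K_\beta(Y\to X)-K_\beta(X\to Y)
$$

*in probability. Hence, if $\Gamma>0$, there is a $\beta_0$, depending only on the law of $(X,Y)$, such that for every finite $\beta\ge\beta_0$ the method returns $X\to Y$ with probability tending to one.*

The two alphabets may have very different sizes, and almost all cells of the observed table may be empty. Without the entropy term, the conclusion fails even for alphabets of equal size.

**Theorem 5.** *There are a bounded nonconstant $X$, an effect $Y=X+N$ with $N$ standard Gaussian, and categorizations of both into $n$ intervals ($n=2,4,8,\dots$), such that with $m=n^2$ the original HCR rule returns $Y\to X$ with probability tending to one.*

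On the same data, Theorems 1 and 4 show that (3) is correct for every sufficiently large finite $\beta$. Theorem 5 does not contradict Cai *et al.*, whose theorems assume an exact representation and a fixed table.

## 4 Examples

The following examples are analytic. We report no experiments.

**An exact representation.** Under A1, let $T$ take finitely many values, as when a two-state maturity variable shifts the size of an abalone. Then $K_\beta(X\to Y)\le H(T)$, while the reverse cost grows logarithmically in $\beta$. Thus $\Gamma=\infty$.

**Weak dependence.** Let $T=\tau U$, with $U$ uniform of unit variance and $N$ standard. As $\tau\to0$, we have $h(Z)\to h(N)$ and $\Sigma(z)/\tau^2\to1$. Bounding the ratio of posterior to prior gives $|\log(\Sigma(z)/\tau^2)|\le C(1+|z|)$. Equation (8) then yields $\Gamma\to\frac12\log(\pi e/6)\approx0.176$. The advantage persists even though the dependence disappears.

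**Logistic noise.** Let $T$ be standard logistic and let $E$ be logistic with unit variance. Then $\mathcal J_T=1/3$ and $\mathcal J_E=\pi^2/9$, so $\Gamma=\frac16(1-9/\pi^2)\sigma^2+o(\sigma^2)$.

## 5 Conclusion

A cause can be recognized by its compact representation even when no exact one exists. Under Gaussian noise, its advantage equals the average non-Gaussianity of the posterior of the signal. This requires measuring compactness by Shannon entropy: cardinality and all other Rényi entropies can favor the effect. Our results do not provide a data-driven choice of $\beta$ or an efficient exact maximizer of (3), and they do not cover large non-Gaussian noise.

## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.

A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 2001.

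T. Brogueira and M. Figueiredo. Bivariate causal discovery using rate-distortion MDL: an information dimension approach. arXiv:2604.05829, 2026.

N. Brunel and J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Computation*, 1998.

R. Cai, J. Qiao, K. Zhang, Z. Zhang, and Z. Hao. Causal discovery from discrete data using hidden compact representation. *NeurIPS*, 2018.

J. Crutchfield, C. Ellison, and J. Mahoney. Time's barbed arrow: irreversibility, crypticity, and stored information. *Phys. Rev. Lett.*, 2009.

M. Figueiredo and C. Oliveira. Distinguishing cause from effect on categorical data: the uniform channel model. *CLeaR*, 2023.

R. Gray, T. Linder, and J. Li. A Lagrangian formulation of Zador's entropy-constrained quantization theorem. *IEEE Trans. Inf. Theory*, 2002.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2009.

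M. Kocaoglu, A. Dimakis, S. Vishwanath, and B. Hassibi. Entropic causal inference. *AAAI*, 2017.

S. Kpotufe, E. Sgouritsa, D. Janzing, and B. Schölkopf. Consistency of causal inference under the additive noise model. *ICML*, 2014.

W. Kreitmeier. Error bounds for high-resolution quantization with Rényi-α-entropy constraints. *Acta Math. Hungar.*, 2010.

W. Kreitmeier and T. Linder. High-resolution scalar quantization with Rényi entropy constraint. *IEEE Trans. Inf. Theory*, 2011.

T. Linder and R. Zamir. High-resolution source coding for non-difference distortion measures: the rate-distortion function. *IEEE Trans. Inf. Theory*, 1999.

S. Marzen and J. Crutchfield. Predictive rate-distortion for infinite-order Markov processes. *J. Stat. Phys.*, 2016.

Y. Ni. Bivariate causal discovery for categorical data via classification with optimal label permutation. *NeurIPS*, 2022.

J. Qiao, Y. Bai, R. Cai, and Z. Hao. Learning causal structures using hidden compact representation. *Neurocomputing*, 2021.

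D. Strouse and D. Schwab. The deterministic information bottleneck. *Neural Computation*, 2017.

X.-X. Wei and A. Stocker. Mutual information, Fisher information, and efficient coding. *Neural Computation*, 2016.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

---

# Supplementary Material

### Proof of Lemma 1

We use Zador's theorem in the following form [Gray *et al.*, 2002]. There is a finite constant $\theta_d$ such that every bounded $U\in\mathbb R^d$ with a density and finite differential entropy satisfies

$$
\inf_q\big\{H(q(U))+\tfrac\beta2\,\mathbb E|U-q(U)|^2\big\}=\kappa_\beta+h(U)+o(1), \tag{9}
$$

where $q$ ranges over measurable maps into $\mathbb R^d$ with countable range.

By R1–R3, $F$ is continuous and positive definite, and $|\log\det F(s)|\le C(1+|s|^2)$. Fix a small $\eta>0$ and a large cube $B$. Cut $B$ into small cubes $B_1,\dots,B_M$, and let $B_0$ be its complement. Let $J$ index the piece containing $S$, put $\pi_i=P(J=i)$, and discard null pieces. If $p$ is the density of $S$, then

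$$
\pi_i\big(h(S|J=i)-\log\pi_i\big)=\mathbb E[-\log p(S);\,J=i]. \tag{10}
$$

The quantity $t_B=\mathbb E[1+|S|^2+|\log p(S)|;\,J=0]-\pi_0\log\pi_0$ tends to zero as $B\uparrow\mathbb R^d$.

*Upper bound.* For $i\ge1$, pick $s_i\in B_i$ and put $A_i=(1+\eta)F(s_i)^{1/2}$. If the cubes are small enough, then for $s,c$ in the closure of $B_i$,

$$
\mathrm{KL}(P_s\|P_c)\le\tfrac12|A_i(s-c)|^2,\qquad \log\det A_i\le\tfrac12\log\det F(s)+C\eta .
$$

Apply (9) to $A_iS$ given $J=i$. Projecting the code points onto the closure of the convex set $A_iB_i$ does not increase the cost. The conditional cost on $B_i$ is therefore at most $\kappa_\beta+h(S|J=i)+\log\det A_i+o(1)$.

On $B_0$, use a lattice of side $\beta^{-1/2}$ and weight each cell by its standard Gaussian measure. By R3, the cost at $s$ in (2) is at most $\kappa_\beta+C(1+|s|^2)$. Adding $H(J)$ and using (10), we get

$$
\limsup\,(K_\beta-\kappa_\beta)\le h(S)+\tfrac12\mathbb E\log\det F(S)+C(\eta+t_B).
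$$

*Lower bound: splitting the cost.* Let $V=V_\beta$ be optimal up to $o(1)$. The upper bound implies $I(S;W|V)\to0$. By the chain rule,

$$
H(V)+\beta I(S;W|V)\ge H(J)-H(J|V)+\sum_i\pi_i\big[H(V|J=i)+\beta I(S;W|V,J=i)\big]. \tag{11}
$$

Let $S'$ be a copy of $S$ that is conditionally independent of $S$ given $V$. The triangle inequality through $P_{W|V}$ gives

$$
\mathbb E\,\mathrm{Hel}^2(P_S,P_{S'})\le4I(S;W|V). \tag{12}
$$

By R3 and tightness, $S-S'\to0$ in probability. The cube boundaries are null, so $S'$ lies in the same piece as $S$ with probability tending to one. Fano's inequality gives $H(J|V)\to0$.

*The small cubes.* Fix $s_0$ and a small $\epsilon>0$. Choose a bounded function $b$ close in $L^2(P_{s_0})$ to the normalized score $2F(s_0)^{-1/2}\nabla\xi_{s_0}/\xi_{s_0}$, and put $\mu(s)=\int b\,dP_s$. By R1, $\mu$ is continuously differentiable and $D\mu(s_0)$ is as close as we wish to $F(s_0)^{1/2}$. On a small neighborhood of $s_0$, the map $\mu$ is injective and $\int bb^\top dP_s\preceq(1+\epsilon)I$.

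Let $Q$ be a mixture of the laws $P_s$ over this neighborhood. For $s$ in the neighborhood, put $z=\mu(s)-\mathbb E_Qb$. Shrinking the neighborhood makes $|z|\,\|b\|_\infty$ as small as we wish. Apply the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pg-\log\mathbb E_Qe^g$ with $g=(1+\epsilon)^{-2}z\cdot(b-\mathbb E_Qb)$. Since $e^x\le1+x+(1+\epsilon)x^2/2$ for small $|x|$, it gives

$$
\mathrm{KL}(P_s\|Q)\ge\frac{|z|^2}{2(1+\epsilon)^2}.
$$

Thus $u=\mu/(1+\epsilon)$ satisfies $\mathrm{KL}(P_s\|Q)\ge\frac12|u(s)-c(Q)|^2$, where $c(Q)=\mathbb E_Qb/(1+\epsilon)$. The choices can be made so that $\log|\det Du|\ge\frac12\log\det F-\eta$ throughout the neighborhood.

By compactness, we may assume that each closed small cube lies in such a neighborhood. The law $P_{W|V,J=i}$ is a mixture over $B_i$. Applying (9) to $u(S)$ given $J=i$ shows that the $i$th bracket in (11) is at least

$$
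\kappa_\beta+h(S|J=i)+\tfrac12\mathbb E[\log\det F(S)|J=i]-\eta-o(1).
$$

*The exterior.* In this paragraph, condition everything on $J=0$, including the construction of $S'$. Let $r(z)=c_d\beta^{d/2}(1+\beta|z|^2)^{-d}$, normalized to be a probability density. Then

$$
H(V)\ge I(S;S')\ge h(S)+\mathbb E\log r(S-S').
$$

Use R3 with $\rho^2=1+|S|^2+|S'|^2$, together with $d\log(1+x)\le d\log(4d)+x/4$. This gives

$$
d\log(1+\beta|S-S'|^2)\le C\rho^2+\tfrac\beta4\mathrm{Hel}^2(P_S,P_{S'}).
$$

By (12), the bracket for $i=0$ is at least $\kappa_\beta+h(S|J=0)-C\,\mathbb E[1+|S|^2\,|\,J=0]$.

Summing in (11) and using (10), we obtain

$$
\liminf\,(K_\beta-\kappa_\beta)\ge h(S)+\tfrac12\mathbb E\log\det F(S)-C(\eta+t_B).
$$

The constants $C$ do not depend on $B$ or $\eta$. Let $\eta\to0$ and $B\uparrow\mathbb R^d$. $\square$

### Proof of Theorem 2

*Regularity.* Fix $\sigma$ and put $p=e^\ell$. Since $|p'|,|p''|\le Cp$, the same bounds hold for $p_Z$. Up to constants, the two conditional log-densities are

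$$
-v\big((z-t)/\sigma\big)\qquad\text{and}\qquad \ell(t)-v\big((z-t)/\sigma\big)-\log p_Z(z).
$$

Each has a bounded continuous second derivative in its conditioning variable $s$. The first two derivatives of $e^{-v}$ are bounded and integrable. Hence each score has mean zero, and $F(s)$ is minus the mean second derivative.

It follows that $s'\mapsto\mathrm{KL}(P_s\|P_{s'})$ vanishes to first order at $s$. Its second derivative is bounded, is jointly continuous in $(s,s')$ by Scheffé's lemma, and equals $F(s)$ at $s'=s$. This proves R2 and the first half of R3. The derivative $\partial_s\xi_s$ is pointwise continuous and has a continuous $L^2$ norm, which proves R1.

Choose $R,c>0$ with $v'\ge c$ on $[R,\infty)$, and consider the two intervals $\pm[\rho+\sigma R,\rho+\sigma R+1]$. For $|s|,|s'|\le\rho$, the densities of $P_s$ and $P_{s'}$ are at least $e^{-C\rho^2}$ there. Up to a common additive constant, their log-ratio is at least $c|s-s'|/\sigma$ on one interval and at most $-c|s-s'|/\sigma$ on the other. Its absolute value is thus at least $c|s-s'|/\sigma$ throughout one of them, and (7) completes R3.

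*Expansion.* With $\psi=v'$, Lemma 1 gives

$$
\Gamma=h(Z)-h(T)+\tfrac12\,\mathbb E\log\frac{\mathrm{Var}(\psi(E)|Z)}{\mathcal J_E}. \tag{13}
$$

Uniformly in $z$,

$$
p(z-\sigma x)/p(z)=1-\sigma x\,\ell'(z)+O\big(\sigma^2x^2e^{C\sigma|x|}\big).
$$

The noise has an exponential moment. Symmetry gives $\mathbb E[E]=\mathbb E[\psi(E)]=\mathbb E[E\psi(E)^2]=0$, and integration by parts gives $\mathbb E[E\psi(E)]=1$. Hence, uniformly in $z$,

$$
\frac{p_Z(z)}{p(z)}=1+O(\sigma^2),\quad \mathbb E[\psi^2|Z=z]=\mathcal J_E+O(\sigma^2),\quad \mathbb E[\psi|Z=z]=-\sigma\ell'(z)+O(\sigma^2).
$$

The ratio in (13) is therefore uniformly $1+O(\sigma^2)$. By the law of total variance, its mean is $1-\sigma^2\mathcal J_T/\mathcal J_E+o(\sigma^2)$. So the last term of (13) is $-\sigma^2\mathcal J_T/(2\mathcal J_E)+o(\sigma^2)$.

Also, $\mathrm{KL}(p_Z\|p)=O(\sigma^4)$ and $-\mathbb E\ell''(T)=\mathcal J_T$. Thus

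$$
h(Z)=-\mathbb E\,\ell(T+\sigma E)+O(\sigma^4)=h(T)+\tfrac12\sigma^2\mathcal J_T+o(\sigma^2).
$$

This proves the expansion. Cauchy–Schwarz applied to $\mathbb E[E\psi(E)]=1$ gives $\mathcal J_E\ge1$, with equality only for Gaussian $E$. $\square$

### Proof of Theorem 3

The exponents and quantizers below follow the squared-error theory of Kreitmeier [2010] and Kreitmeier and Linder [2011]. We prove the bounds we use.

Take $X=\tau U$, where $U$ has unit variance and a density with finitely many steps, supported in an interval of length $w$. Let $\tau$ be small enough that $|X|\le1$, and let $p$ be the density of $X$. We have $\Sigma(y)\le\tau^2w^2/4$ and $p_Y(y)\le e^{|y|}\varphi(y)$. As $\tau\to0$, $\Sigma(y)/\tau^2\to1$ and $p_Y(y)\to\varphi(y)$ pointwise.

For $V=f(X)$, write $P_j=P(V=j)$, $c_j=\mathbb E[X|V=j]$ and $D=\mathbb E(X-c_V)^2$. By Hoeffding's lemma, $Y$ given $V$ is sub-Gaussian with variance proxy $\nu=1+\tau^2w^2/4$. The variational inequality with linear test functions then bounds the loss $L$ from below:

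$$
L\ge D/(2\nu). \tag{14}
$$

A cell of mass $P_j$ contributes at least $P_j^3/(12\|p\|_\infty^2)$ to $D$. Hence

$$
\sum_jP_j^3\le12\|p\|_\infty^2D. \tag{15}
$$

**The case $\alpha<3$.** Put $a=(1+\alpha)/(3-\alpha)\ne1$ and $h_a(X)=\frac1{1-a}\log\int p^a$.

*Choice of $U$.* On $[-1,1]$, the function $\varphi^{a-1}$ is not a quadratic polynomial. Some bounded function $\chi$ supported there is therefore orthogonal to $1,t,t^2$ but not to $\varphi^{a-1}$. For small $\delta$ of the appropriate sign, $\varphi+\delta\chi$ is a unit-variance density whose $h_a$ exceeds $h_a(N)$. Truncating, approximating by steps and rescaling gives $U$ with $h_a(U)>h_a(N)$.

*Causal direction.* We claim that along any sequence of quantizers with $D\to0$,

$$
\liminf e^{2H_\alpha(V)}D\ge e^{2h_a(X)}/12. \tag{16}
$$

Intersect cell $j$ with the step of $p$ containing $c_j$, taking the empty set if $p(c_j)=0$. Let the intersection have length $l_j$ and density height $p_j$. Then $\sum p_jl_j^3\le12D$. Since $X-c_V\to0$ in probability, the total mass removed tends to zero. Consequently $\sum p_j^al_j\to\int p^a$.

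For $\alpha<1$, (16) follows from Hölder's inequality:

$$
\sum p_j^al_j\le\Big(\sum P_j^\alpha\Big)^{2/(3-\alpha)}(12D)^{(1-\alpha)/(3-\alpha)}.
$$

For $1<\alpha<3$, fix $\eta>0$. Hölder's inequality shows that the cells with $P_j\le(1+\eta)p_jl_j$ contribute at most

$$
(1+\eta)^\alpha\Big(\int p^a\Big)^{(3-\alpha)/2}(12D)^{(\alpha-1)/2}
$$

to $\sum P_j^\alpha$. The other cells have total mass $o(1)$. By Hölder's inequality and (15), they contribute $o(D^{(\alpha-1)/2})$. Letting $\eta\to0$ proves (16).

The minimum over $L$ of $\frac12\log(c/L)+\beta L$ is $\frac12\log(2e\beta c)$. Representations with $D$ bounded away from zero have cost of order at least $\beta$. Thus (14) and (16) give

$$
K^\alpha_\beta(X\to Y)\ge\tfrac12\log(2e\beta c_+)-o(1),\qquad c_+=\frac{\tau^2e^{2h_a(U)}}{24\nu}.
$$

*Reverse direction.* Put $\lambda=\varphi^{(1-\alpha)/(3-\alpha)}$, $\Lambda(y)=\int_0^y\lambda$, and $V=\lfloor\Lambda(Y)/\epsilon\rfloor$. We bound the loss using (6), with one code point per cell.

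Cells meeting $[-M,M]$ have length $(1+o(1))\epsilon/\lambda$ as $\epsilon\to0$, and we use their midpoints. In every other cell we use the endpoint $c$ at which $\lambda$ is larger, so that $|y-c|\le\epsilon/\lambda(y)$. These cells contribute at most $C\epsilon^2\int_{|y|>M}p_Y/\lambda^2$, and $p_Y/\lambda^2\le e^{|y|}\varphi^a$ is integrable. Letting $\epsilon\to0$ and then $M\to\infty$ gives

$$
\limsup_{\epsilon\to0}\ \epsilon^{-2}I(X;Y|V)\le\frac1{24}\int\frac{p_Y\Sigma}{\lambda^2}. \tag{17}
$$

Let $r$ be the density of $\Lambda(Y)$, and let $r_\epsilon$ be its average over grid cells. Then $H_\alpha(V)+\log\epsilon=\frac1{1-\alpha}\log\int r_\epsilon^\alpha$, and $r_\epsilon\to r$ in $L^1$. For $\alpha<1$ the supports are bounded intervals converging to that of $r$, so the integrals converge. For $\alpha>1$ we use Fatou's lemma. In both cases,

$$
\limsup_{\epsilon\to0}\,\big(H_\alpha(V)+\log\epsilon\big)\le\frac1{1-\alpha}\log\int p_Y^\alpha\lambda^{1-\alpha}.
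$$

As $\tau\to0$, both this integral and $\tau^{-2}\int p_Y\Sigma/\lambda^2$ tend to $\int\varphi^a$ by dominated convergence. Optimizing over $\epsilon$ for fixed $\tau$ therefore gives

$$
K^\alpha_\beta(Y\to X)\le\tfrac12\log(2e\beta c_-)+o(1),\qquad\text{where}\quad\lim_{\tau\to0}\frac{c_-}{\tau^2}=\frac{e^{2h_a(N)}}{24}.
$$

For small $\tau$ we have $c_-<c_+$, as required.

**The case $\alpha\ge3$.** Let $U$ be uniform, so that $w^2=12$. Here $H_\alpha=-\alpha'\log\|P\|_\alpha$, where $\alpha'=\alpha/(\alpha-1)$, or $\alpha'=1$ if $\alpha=\infty$. In the causal direction, (14) and (15) give

$$
\|P\|_\alpha^3\le\|P\|_3^3\le2\nu L/\tau^2.
$$

In the reverse direction, use the cell $[-l/2,l/2]$ and cut its complement into cells of length $l^2$. As $l\to0$, the loss is at most $(1+o(1))L_l$, where $L_l=p_Y(0)\Sigma(0)l^3/24$. Meanwhile,

$$
\|P\|_\alpha^3\ge(1-o(1))\,\frac{24\,p_Y(0)^2}{\Sigma(0)}\,L_l .
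$$

As $\tau\to0$, the two coefficients of the loss are asymptotic to $2/\tau^2$ and $12/(\pi\tau^2)$, respectively. The minimum over $L$ of $-\frac{\alpha'}3\log(cL)+\beta L$ depends on $c$ only through the term $-\frac{\alpha'}3\log c$. Since $12/\pi>2$, the claim holds for small $\tau$. $\square$

### Proof of Theorem 4

For $V=f(X_n)$, put

$$
G_f=\hat I(V;Y_n)-\hat H(V)/\beta=(1-1/\beta)\hat H(V)+\hat H(Y_n)-\hat H(V,Y_n).
$$

Let $\mathrm{pen}_f$ be the BIC penalty divided by $m$. Then

$$
\mathcal L^*_\beta(X_n\to Y_n)/m+\hat H(X_n)+\hat H(Y_n)=\max_f\,(G_f-\mathrm{pen}_f).
$$

By symmetry, it suffices to show that the right side converges in probability to

$$
G^*=\sup_{V=f(X)}\big\{I(V;Y)-H(V)/\beta\big\}=I(X;Y)-K_\beta(X\to Y)/\beta .
$$

On an alphabet of size $M$, we have $0\le H-\mathbb E\hat H=\mathbb E\,\mathrm{KL}(\hat P\|P)\le M/m$, by comparison with $\chi^2$. Hence $\mathbb EG_f\le G^*+k|Y_n|/m$ for a map with $k$ values. Once $\log m\ge4$, the last term is at most $\mathrm{pen}_f$.

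Changing one observation changes an empirical entropy by $O(\log m/m)$ [Antos and Kontoyiannis, 2001]. McDiarmid's inequality gives

$$
P(G_f>\mathbb EG_f+\epsilon)\le\exp(-c\epsilon^2m/\log^2m).
$$

There are at most $|X_n|^{|X_n|}$ partitions, and $|X_n|\log|X_n|=o(m/\log^2m)$. A union bound shows that the maximum is at most $G^*+o_P(1)$.

Conversely, choose $V$ whose value is within $\epsilon$ of $G^*$. Merging a sufficiently small tail makes $V$ finite-valued at a further cost of $\epsilon$. Since $I(V;Y_j)\uparrow I(V;Y)$, we may replace $Y$ by a fixed $Y_j$ at another cost of $\epsilon$. Finally, $V$ can be approximated in probability by functions of $X_i$ with the same range. Thus some fixed function $V'$ of a fixed $X_i$ satisfies

$$
I(V';Y_j)-H(V')/\beta\ge G^*-4\epsilon.
$$

For large $n$, $V'$ is a function of $X_n$ and $\hat I(V';Y_n)\ge\hat I(V';Y_j)$. Its penalty tends to zero, so the law of large numbers gives the matching lower bound. $\square$

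### Proof of Theorem 5

Take $X=\tau U$ as in the proof of Theorem 3, with $p_U$ positive on an interval, and put $\omega(U)=(\int p_U^{1/3})^3$. This quantity is unbounded among such unit-variance laws. Indeed, the density proportional to $t^{-3}$ on $[1,M]$ has $\omega\asymp\log^3M$ and variance $\asymp\log M$, and we may rescale it and approximate it by steps.

Let $X_n$ cut the support of $X$ into $n$ equal intervals. Let $Y_n=\lfloor n\Phi(Y/\sqrt3)\rfloor$, where $\Phi$ is the standard normal distribution function. Write $P$ for the law of $(X_n,Y_n)$, write $\mathcal L_0$ for its log-likelihood on the sample, and put $r_n=n^{4/3}(\log n)^{2/3}$.

*Reverse direction.* For a power of two $k\le n$, the variable $V=Y_k$ is a function of $Y_n$. It is the quantizer in (17) with $\alpha=0$. For small $\tau$ and large $k$,

$$
I(X_n;Y_n|V)\le I(X;Y|V)\le B/k^2,\qquad B=\tau^2\omega(N)/12 .
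$$

The logarithm of a probability mass function on at most $n^2$ points has second moment $O(\log^2n)$ under that law. By Chebyshev's inequality, the log-likelihood of the reverse model at its population parameters is at least $\mathcal L_0-mB/k^2-O_P(n\log n)$. The penalty is at most $(k+1)n\log n$. Choosing $k$ between $(Bn/\log n)^{1/3}$ and twice that number gives

$$
\mathcal L^*_\infty(Y_n\to X_n)\ge\mathcal L_0-3B^{1/3}r_n-O_P(n\log n). \tag{18}
$$

*Causal direction.* For $V=f(X_n)$ with $k$ values, put $P_f(x,y)=P(x)P(y|f(x))$. Apply Markov's inequality to the square root of the likelihood ratio. Except with probability $e^{-u}$, the log-likelihood of $P_f$ is at most

$$
\mathcal L_0-m\,\mathrm{Hel}^2(P,P_f)+2u.
$$

Fitting the parameters adds at most

$$
m\,\mathrm{KL}(\hat P_{X_n}\|P_{X_n})+m\,\mathrm{KL}(\hat P_{V,Y_n}\|P_{V,Y_n}).
$$

On an alphabet of size $M$, we have $\mathbb E\exp(\frac m2\mathrm{KL}(\hat P\|P))\le2^{M-1}$ [Agrawal, 2020, Theorem I.3]. The gain from fitting is thus at most $2(k+1)n+4u$, except with probability $2e^{-u}$. The penalty is at least $k(n-1)\log n$.

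Take $u=2n\log n$ and a union bound over at most $n^n$ maps. With probability tending to one, every $f$ satisfies

$$
\mathcal L^*(f)\le\mathcal L_0-m\,\mathrm{Hel}^2(P,P_f)-\tfrac12kn\log n+O(n\log n). \tag{19}
$$

The event $\{Y\ge0\}$ is a union of categories. Its probability given $X_n$ is $\Phi(X)+O(1/n)$. Its probability given $V$ is $\Phi(b_V)$ for some $b_V\in[-1,1]$. Since $\mathrm{Hel}\ge\mathrm{TV}$,

$$
\mathrm{Hel}^2(P,P_f)\ge\tfrac12\varphi(1)^2\,\mathbb E(X-b_V)^2-O(n^{-2}).
$$

By (16) with $\alpha=0$, there is a constant $k_1$ such that every $k$-point quantizer of $X$ has mean squared error at least $\tau^2\omega(U)/(24\max(k,k_1)^2)$. Hence

$$
m\,\mathrm{Hel}^2(P,P_f)\ge \frac{An^2}{\max(k,k_1)^2}-O(1),\qquad A=\frac{\varphi(1)^2\tau^2\omega(U)}{48}.
$$

Use the Hellinger term of (19) when $k\le(An/\log n)^{1/3}$, and the penalty term otherwise. With probability tending to one,

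$$
\mathcal L^*_\infty(X_n\to Y_n)\le\mathcal L_0-\tfrac12A^{1/3}r_n+O(n\log n). \tag{20}
$$

The ratio $A/B$ does not depend on $\tau$. Choose $U$ so that $A>216B$, and then fix a small $\tau$. Since $n\log n=o(r_n)$, (18) and (20) show that the reverse direction has the larger score with probability tending to one. $\square$
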